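# Survivor-complier bounds as sharp as the sample allows: instance-optimal inference with arbitrary discrete confounders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under selection on treatment, an instrumental variable bounds the survivor-complier effect without identifying it. Covariates are needed both to make the instrument credible and to narrow the bounds. With many covariate patterns, however, the sharp bounds can be far beyond the reach of the sample. We determine what is within reach, at every data distribution. We construct one confidence region, defined by linear constraints, that is valid in finite samples for discrete covariates with any number of values and an unknown instrument propensity. No smoothness, sparsity, margin or nuisance-rate condition is used. We compare it with any valid procedure designed by an oracle who knows the true distribution up to the names of the covariate values. Given a constant multiple of the oracle's sample size, our interval lies inside the oracle's with high probability, up to an error of order $(\log n)^{-1/2}$. The constants do not depend on the distribution or the number of strata. Against oracles working at very high confidence, the multiple tends to one. The results hold for any model with a binary instrument and finitely many response types.

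## 1 Introduction

### 1.1 Selection on Treatment with Many Strata

Does a deteriorating ward patient benefit from reaching the intensive care unit (ICU) within four hours? Kennedy, Harris and Keele (2019) studied this question with bed availability as an instrumental variable (IV). A waiting time exists only for patients whom the ICU accepts, and acceptance itself responds to the instrument. This is selection on treatment (Swanson et al. 2015; Ertefaie et al. 2016). Their estimand, the survivor-complier average treatment effect (SCATE), concerns patients who would be accepted either way but whose wait depends on bed availability. It can be bounded but not identified.

Covariates enter such a study twice. The instrument is assumed to be randomized only within covariate strata, and bounds computed within strata can be narrower than pooled bounds. In the ICU study, adjustment raised the lower bound on the share of survivor-compliers from zero to one percent. Yet crossing 48 hospitals with age, three severity scores and time of assessment gives far more patterns than the study's 13,011 patients.

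Sharp bounds describe what an infinite sample would reveal. The usual route to a finite sample is to assume that the conditional distributions can be learned at a certain rate. We ask how much a given sample can establish without that assumption, and whether one procedure can establish all of it.

### 1.2 An Instance-by-Instance Approach

A worst-case analysis cannot answer this question. With $d$ strata, the hardest populations need of order $d/\log d$ observations even for an average treatment effect (Zeng et al. 2024). Section 4 gives a population with $d$ strata in which $d^{2/3+o(1)}$ observations shrink a valid interval for the SCATE from $[-1,1]$ to a point.

We therefore use a benchmark that depends on the distribution. An oracle is told the true distribution up to the names of the strata. It may design any procedure for that distribution, provided the procedure is valid throughout the IV model. We prove three things.

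1. A single confidence region for the response-type proportions is valid in finite samples, and lies inside an explicit convex set $\Theta_n(P)$ (Theorem 1).
2. With a small constant fraction of our sample, the oracle has almost no power to exclude a shrinking neighborhood of any point of $\Theta_n(P)$. This holds at every $P$ (Theorem 2(a)).
3. With a fraction $1-o(1)$ of our sample, the oracle still cannot exclude such a neighborhood at very high confidence (Theorem 2(b)).

Thus $\Theta_n(P)$ plays the role of the identified set at sample size $n$.

Existing methods reach covariate-adjusted bounds by learning nuisance functions. These include Kennedy et al. (2019), Levis et al. (2025), and Semenova, Khandamiryan and Korobka (2026), who treat sharp bounds for strata of unidentified size. With a known propensity, the dual bounds of Ji, Lei and Spector (2023) stay valid when learning fails. Lee and Weidner (2021) obtain valid bounds by pooling a few observations within each stratum. Robins and Ritov (1997) and Zeng et al. (2024) give worst-case limits for confounding adjustment. To our knowledge, no earlier interval is known to be optimal at every distribution in this setting, even for the average treatment effect.

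Our benchmark comes from distribution testing. For testing equality of two distributions, Acharya et al. (2012) match an oracle's $n$ observations using about $n^{3/2}$, and show that a polynomial loss is unavoidable when no error in the distribution is tolerated. Blanc, Canonne and Waingarten (2025) obtain a polylogarithmic factor for uniformity. Valiant (2011) and Valiant and Valiant (2011) give general methods that are nearly optimal in the worst case. Valiant and Valiant (2016) and Hao and Orlitsky (2020) give instance-wise guarantees for point estimation.

We borrow several tools. Inverting frequency counts by linear programming goes back to Efron and Thisted (1976); see also Ignatiadis and Wager (2022). Lemma 1 uses the polynomial method of Jiao et al. (2015) and Wu and Yang (2016). Poisson approximation of frequency counts is central to Valiant (2011). The new ingredient is a random exchange of strata, which turns any solution of the linear constraints into a population that the oracle cannot tell from the truth.

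Section 2 gives the model and the benchmark. Section 3 presents the region and the main theorems, Section 4 evaluates two cases, and Section 5 discusses scope. Proofs are in the Appendix.

## 2 Notation, Causal Estimand, & Identification

### 2.1 Notation

We observe $n\ge3$ independent copies of $(X,Z,R)$, where $Z$ is a binary instrument. The response $R$ equals $\cdot$ for an unselected patient. For a selected patient it equals $(A,Y)$, the binary treatment and outcome.

The covariate $X$ takes countably many values in $\mathcal V\times[0,1]$, where $\mathcal V$ is a fixed finite set. We call these values *strata*. The first coordinate $V$ holds any coarse information whose meaning the analyst wants to use, such as a risk class from an externally trained model. It may be constant. The second coordinate is a name for the full covariate pattern.

A patient's *cell* is $(V,Z,R)$, and there are $D=10|\mathcal V|$ cells. Each observed stratum has a vector $\kappa\in\mathbb N^D\setminus\{0\}$ of cell counts. The *profile* of a sample records, for each $\kappa$, how many strata have count vector $\kappa$.

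We write $|\cdot|$ for the $\ell_1$ norm, and $\mathrm{Po}(\kappa;\lambda)=\prod_{i=1}^D e^{-\lambda_i}\lambda_i^{\kappa_i}/\kappa_i!$.

### 2.2 Causal Estimand

Let $R^{(z)}$ be the response under $Z=z$, and call $T=(R^{(0)},R^{(1)})$ the response type. Exclusion and monotonicity of both selection and treatment leave the set $\mathcal T$ of 13 types in Table 1.

**Table 1.** Response types, with $a,y,y'\in\{0,1\}$.

| Group | $R^{(0)}$ | $R^{(1)}$ | Types |
|---|---|---|---|
| Never selected | $\cdot$ | $\cdot$ | 1 |
| Selected only if encouraged | $\cdot$ | $(a,y)$ | 4 |
| Always selected, same treatment | $(a,y)$ | $(a,y)$ | 4 |
| Survivor-compliers | $(0,y)$ | $(1,y')$ | 4 |

Let $\Delta$ be the simplex on $\mathcal T$, and let $\theta\in\Delta$ be the law of $T$. Write $\theta_{yy'}$ for the four survivor-complier probabilities. The survivor-complier share and the SCATE are
$$\alpha(\theta)=\sum_{y,y'}\theta_{yy'},\qquad \psi(\theta)=\frac{\theta_{01}-\theta_{10}}{\alpha(\theta)}.$$
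We construct a region for the whole vector $\theta$. Its projections give an interval for $\psi$ and a joint region for the two sensitivity parameters of Kennedy et al. (2019).

### 2.3 Identification Conditions

**Assumption 1 (Consistency, exclusion, monotonicity).** $R=R^{(Z)}$ and $T\in\mathcal T$.

**Assumption 2 (Unconfoundedness).** $Z\perp\!\!\!\perp T\mid X$.

**Assumption 3 (Positivity).** $P(Z=1\mid X)\in\Pi$, for a known compact set $\Pi\subset(0,1)$.

**Assumption 4 (Instrumentation).** $\alpha(\theta)\ge\epsilon$, for a known $\epsilon\in(0,1)$.

These are the conditions of Kennedy et al. (2019), with exclusion imposed on individuals, unconfoundedness imposed jointly, and positivity made uniform. Let $\mathcal M$ be the set of all laws satisfying Assumptions 1–3. Assumption 4 is used only when forming the ratio $\psi$.

Fix a level $\gamma\in(0,1)$. Constants depend only on $(\gamma,D,\Pi)$ unless we say otherwise.

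Stratum $x$ has probability $p_x$ and characteristics $u_x=(v_x,\pi_x,w_x)\in\mathcal U=\mathcal V\times\Pi\times\Delta$. Here $\pi_x$ is its instrument propensity and $w_x$ is its distribution of types. Each $u=(v,\pi,w)$ induces a distribution $q(u)$ on cells. Put
$$q_x=q(u_x),\qquad W_x=\{w\in\Delta:q(v_x,\pi_x,w)=q_x\}.$$
The sharp identified set is
$$\Theta_\infty(P)=\Big\{\sum_xp_xw_x':\ w_x'\in W_x\Big\}.$$

A procedure is *label-free* if it is a possibly randomized function of the profile. The oracle may choose any label-free procedure, and may choose it with knowledge of $P$.

This restriction expresses the oracle's ignorance of the names. Any procedure becomes label-free if we first shuffle the observations and give each stratum a fresh uniform name, and this preserves validity over $\mathcal M$. Our lower bounds therefore also hold for arbitrary procedures, on average over random renamings of the strata of $P$.

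## 3 Bounds, Inference, & Optimality

### 3.1 Bounds

Let $H_P$ be the law of $(p_X,u_X)$. It is a probability measure on $(0,1]\times\mathcal U$, and $\theta(P)=\int w\,dH_P$. We constrain a candidate measure $H$ through two families of summaries.

The first family describes the profile. Define $t$ by $\Pr\{\mathrm{Poisson}(t)>n\}=\gamma/4$, so that $t=n-O(\sqrt n)$. Put
$$m_\kappa(H)=\int p^{-1}\,\mathrm{Po}\{\kappa;\,tp\,q(u)\}\,dH(p,u).$$
Then $m_\kappa(H_P)$ is the expected profile of a sample of size $\mathrm{Poisson}(t)$. For every $H$ we have $\sum_\kappa|\kappa|\,m_\kappa(H)=t$.

The second family gives sharp bounds on the contribution of the more common strata. For $\tau>0$ and $\ell\in[-1,1]^{\mathcal T}$, put
$$h_\tau(\ell)=\sum_xp_x(1-e^{-\tau p_x})\max_{w\in W_x}\ell^\top w .$$

Set
$$J=\lceil\log n\rceil,\qquad K=\lceil J\log(8n)\rceil,\qquad \Gamma_\kappa^2=\log(4/\gamma)+|\kappa|\log(2D),\qquad e_n=\frac{C_0}{\sqrt{\log n}},$$
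where $C_0$ is fixed in Section 3.2. Define the grids
$$\mathcal G=\{t/J,\dots,(J-1)t/J\},\qquad \mathcal L=\{-1,-1+1/J,\dots,1\}^{\mathcal T}.$$

Let $\Theta_n(P)$ be the set of vectors $\int w\,dH$, as $H$ ranges over the probability measures on $(0,1]\times\mathcal U$ that satisfy
$$\Big|\sqrt{m_\kappa(H)}-\sqrt{m_\kappa(H_P)}\Big|\le2\Gamma_\kappa,\qquad 1\le|\kappa|\le K,\tag{1}$$
$$\int(1-e^{-\tau p})\,\ell^\top w\,dH\le h_\tau(\ell)+2e_n,\qquad \tau\in\mathcal G,\ \ell\in\mathcal L.\tag{2}$$
Each constraint confines a linear functional of $H$ to an interval, and the number of constraints is polylogarithmic in $n$. The set $\Theta_n(P)$ is convex and contains $\Theta_\infty(P)$.

### 3.2 Estimation & Inference

The weight $1-e^{-\tau p}$ suppresses the rarest strata. This makes $h_\tau$ estimable uniformly over the whole model.

**Lemma 1.** *For each $\tau>0$ and $\ell\in[-1,1]^{\mathcal T}$ there is a label-free statistic $\hat h_\tau(\ell)\in[-1,1]$ such that, for all $P\in\mathcal M$,*
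$$\Pr\Big\{|\hat h_\tau(\ell)-h_\tau(\ell)|>C\sqrt{\frac{1+\tau/n}{\log n}}\Big\}\le Cn^{-1/4}.$$

By a union bound we can fix $C_0$ so that, for every $n$ and $P$,
$$\Pr\Big\{\max_{\tau\in\mathcal G,\,\ell\in\mathcal L}|\hat h_\tau(\ell)-h_\tau(\ell)|>e_n\Big\}\le\gamma/4.\tag{3}$$
For the finitely many $n$ at which the union bound is too weak, it suffices that $e_n\ge2$.

Now draw $N\sim\mathrm{Poisson}(t)$, and let $\Phi$ be the profile of the first $\min(N,n)$ observations. Our confidence region $\widehat\Theta$ is the set of vectors $\int w\,dH$ over probability measures $H$ with
$$\Big|\sqrt{m_\kappa(H)}-\sqrt{\Phi_\kappa}\Big|\le\Gamma_\kappa,\qquad \int(1-e^{-\tau p})\,\ell^\top w\,dH\le\hat h_\tau(\ell)+e_n,$$
for the same $\kappa$, $\tau$ and $\ell$ as in (1)–(2). The interval for the SCATE is
$$\widehat I=\{\psi(\theta):\theta\in\widehat\Theta,\ \alpha(\theta)\ge\epsilon\}.$$

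**Theorem 1.** *For every $n\ge3$ and $P\in\mathcal M$, with probability at least $1-\gamma$,*
$$\theta(P)\in\widehat\Theta\subseteq\Theta_n(P).$$
*In particular, under Assumptions 1–4, $\widehat I$ covers the SCATE with probability at least $1-\gamma$.*

### 3.3 Optimality

Our main theorem is a converse to Theorem 1 that holds at every distribution.

**Theorem 2.** *There is a constant $C$ such that the following holds with $\delta_n=C/\sqrt{\log n}$. Let $P\in\mathcal M$ and $\theta\in\Theta_n(P)$. Let $\chi\in[0,1]$ be any label-free test based on $n_0$ observations, and put*
$$\mathrm{size}(\chi)=\sup\{E_Q\chi:\ Q\in\mathcal M,\ |\theta(Q)-\theta|\le\delta_n\}.$$

*(a) For all $n_0$,*
$$E_P\chi\le\mathrm{size}(\chi)+C\sqrt{n_0/n}+\delta_n .$$

*(b) If $n\ge C$, $n_0\le(1-2/\log n)\,n$ and $\mathrm{size}(\chi)\le\exp\{-(\log n)^{2D+4}\}$, then $E_P\chi<1/2$.*

The test may be tailored to both $P$ and $\theta$. Part (a) says that its power barely exceeds its size. Part (b) removes the constant factor for conclusions that can be reached at very high confidence. Arguments based on profile likelihood give comparisons at equal sample sizes when the competitor's error probability is about $\exp(-\sqrt n)$ or $\exp(-n^{1/3+o(1)})$ (Acharya et al. 2017; Han and Shiragur 2021). Tolerating the error $\delta_n$ lowers that exponent to a power of $\log n$.

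The idea of the proof is as follows. Write $t=s+\tau$. Delete each true stratum with probability $e^{-\tau p_x}$, and add strata drawn from a candidate $H$ with the same weight $e^{-\tau p}$. Constraint (2) ensures that the resulting population can have nearly the candidate's value of $\theta$. The identity
$$e^{-\tau p}\,\mathrm{Po}(\kappa;spq)=(s/t)^{|\kappa|}\,\mathrm{Po}(\kappa;tpq)\tag{4}$$
shows how the exchange looks in a sample of size $s$. Each discrepancy allowed by (1) is damped geometrically in $|\kappa|$. The discrepancies then have a small sum, however many strata there are.

**Corollary 1.** *There is a constant $C_*$, depending only on $(\gamma,D,\Pi,\epsilon)$, with the following property. Let $P\in\mathcal M$ have $\alpha\{\theta(P)\}\ge2\epsilon$. Let $I_0$ be any label-free interval that covers the SCATE with probability at least $1-\gamma$ under Assumptions 1–4. If $I_0$ is computed from $n_0\le n/C_*$ observations from $P$, then with probability at least $1-4\gamma$,*
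$$\widehat I\subseteq I_0+\Big[-\frac{C_*}{\sqrt{\log n}},\ \frac{C_*}{\sqrt{\log n}}\Big].$$

## 4 Examples

We first check that the region reaches the sharp bounds at the worst-case sample size.

**Proposition 1.** *Suppose $P_n\{p_X\le M/(n\log n)\}\to0$ for every fixed $M$. Then the Hausdorff distance between $\Theta_n(P_n)$ and $\Theta_\infty(P_n)$ tends to zero. The condition holds whenever there are $o(n\log n)$ strata.*

Particular populations can be much easier. Fix a distribution $G$ on $\mathcal U$ with finite support and rational weights. Let $P_d$ have $d$ equally likely strata whose characteristics have empirical distribution $G$. Define
$$\Theta^{(k)}=\Big\{\int w\,dG':\ \int q^\kappa\,dG'=\int q^\kappa\,dG\ \text{ for }|\kappa|\le k\Big\},$$
where $G'$ ranges over distributions on $\mathcal U$ and $q^\kappa=\prod_iq_i(u)^{\kappa_i}$.

**Proposition 2.** *Suppose $\log n/\log d$ converges to a number strictly between $(k-1)/k$ and $k/(k+1)$, where $k\ge1$. Then $\Theta_n(P_d)$ converges in Hausdorff distance to $\Theta^{(k)}$ if $k\ne2$, and to $\Theta^{(1)}$ if $k=2$.*

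Pairs of patients who share a stratum appear once $n\gg\sqrt d$. They are of no use by themselves, since they could all come from a negligible subpopulation. Triples rule this out, as they do in the uniformity test of Batu and Canonne (2017).

For a concrete case, take $V$ constant, $\pi_x=1/2\in\Pi$ and $\epsilon\le1/8$. Let each stratum contain a single type, with a quarter of the strata assigned to each of
$$((0,1),(1,0)),\qquad((0,0),(0,0)),\qquad(\cdot,(1,1)),\qquad(\cdot,(0,1)).$$
Here $\alpha=1/4$ and $\psi=-1$. Equal shares of the types
$$((0,0),(1,1)),\qquad((0,1),(0,1)),\qquad(\cdot,(1,0)),\qquad(\cdot,(0,0))$$
give the same pooled data distribution, with $\alpha=1/4$ and $\psi=1$. So $\Theta^{(1)}$ allows every effect in $[-1,1]$.

Matching second moments, however, forces $\pi=1/2$ and a single response per arm in each stratum. The cross-arm moments then determine $\theta$, so $\Theta^{(3)}$ is a point. At $n=d^{0.7}$, the interval $\widehat I$ therefore shrinks to $-1$ on the event in Theorem 1.

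At that sample size, all but a vanishing fraction of patients are alone in their stratum. An average of bounded scores, each computed from the cells in a patient's own stratum, has the same limit in the two populations above.

## 5 Discussion

The set $\Theta_n(P)$ describes what a sample can establish about survivor-complier effects, up to a constant factor in sample size and a vanishing error in $\theta$. One region attains it at every distribution, while both adjusting for confounding and narrowing the bounds.

The proofs of Theorems 1 and 2 use only that there are finitely many types and that each type determines a response in each arm. They therefore also cover average treatment effects under unconfoundedness, complier effects, Balke–Pearl bounds, survivor effects and harm rates, all with finite outcomes. A randomized instrument corresponds to a one-point set $\Pi$.

There are three limitations. First, the benchmark treats strata as unrelated beyond $V$, so a method that exploits smoothness across strata can do better when that structure is present. Second, the guarantee does not resolve differences below $(\log n)^{-1/2}$. With few strata one should intersect $\widehat\Theta$ with a conventional valid region, splitting $\gamma$ between the two, which preserves the comparison with the oracle. Third, our constants are large and we have not developed an implementation. The best possible $\delta_n$ in Theorem 2 remains open.

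## 7 Appendix

We use three elementary facts throughout. In a sample of Poisson size, the counts in different strata and cells are independent Poisson variables. There are at most $D^k$ vectors $\kappa$ with $|\kappa|=k$. Finally, computing the Hellinger affinity of two Poisson products gives
$$d_{TV}\Big\{\bigotimes_j\mathrm{Poisson}(\lambda_j),\ \bigotimes_j\mathrm{Poisson}(\lambda_j')\Big\}\le\Big\{\sum_j\big(\sqrt{\lambda_j}-\sqrt{\lambda_j'}\big)^2\Big\}^{1/2}.\tag{5}$$

### 7.1 Proof of Lemma 1

We may assume that $n$ is large.

**A Lipschitz integrand.** For $q\in q(\mathcal U)$, let $\phi(q)=\max\{\ell^\top w:q(v,\pi,w)=q\}$. By Assumption 3, the laws of $R^{(0)}$ and $R^{(1)}$ are Lipschitz functions of $q$.

Hoffman's (1952) bound states that the distance from a point to a nonempty polyhedron is at most a constant times its constraint violation, with a constant depending only on the constraint matrix. Hence $\phi$ is $C$-Lipschitz. Extend it to all distributions on cells, keeping it $C$-Lipschitz and bounded by one.

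Put $\nu=n/4$, $\zeta=\tau/\nu$ and $\lambda_x=\nu p_xq_x$. On $[0,\infty)^D$ define
$$f(\lambda)=(1-e^{-\zeta|\lambda|})\,\phi(\lambda/|\lambda|),\qquad f(0)=0.$$
Then $h_\tau(\ell)=\sum_xp_xf(\lambda_x)$.

Suppose $0<|\lambda'|\le|\lambda|$. The normalized vectors differ by at most $2|\lambda-\lambda'|/|\lambda|$. By concavity, the two weights differ by at most $(1-e^{-\zeta|\lambda|})|\lambda-\lambda'|/|\lambda|$. Therefore, with $\bar\lambda=\max(|\lambda|,|\lambda'|)$,
$$|f(\lambda)-f(\lambda')|\le C|\lambda-\lambda'|\min(\zeta,1/\bar\lambda).\tag{6}$$

This has two consequences. First, for $N\sim\mathrm{Po}(\cdot\,;\lambda)$,
$$E\{f(N)-f(\lambda)\}^2\le C/|\lambda|.\tag{7}$$
Second, $\xi\mapsto f(\xi_1^2,\dots,\xi_D^2)$ is $C\sqrt\zeta$-Lipschitz. Indeed, $|\lambda-\lambda'|\le2\bar\lambda^{1/2}\|\xi-\xi'\|_2$ and $\bar\lambda^{1/2}\min(\zeta,1/\bar\lambda)\le\sqrt\zeta$.

**A polynomial approximation.** We use Jackson's theorem, applied coordinatewise (DeVore and Lorentz 1993). An $L$-Lipschitz function on $[-1,1]^D$ bounded by one is within $CL/k$ of a polynomial that is bounded by one there and has degree at most $2k$ in each variable.

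Apply this in $\xi$ on $[-\sqrt M,\sqrt M]^D$ and symmetrize over signs. We obtain
$$g(\lambda)=\sum_{j\in\{0,\dots,k\}^D}c_j(\lambda/M)^j,\qquad |g|\le1\ \text{ and }\ |g-f|\le C\sqrt{\zeta M}/k\quad\text{on }[0,M]^D.$$
Expanding $g$ in shifted Chebyshev polynomials shows that $\sum_j|c_j|\le e^{C_1k}$, where $C_1$ depends only on $D$. Take
$$M=C_2k,\qquad C_2=\max(4D,128C_1),\qquad k=\lceil\log n/(4C_1)\rceil.$$

Let $(N)_j$ denote the product of falling factorials. The statistic $\hat g(N)=\sum_jc_j(N)_j/M^{|j|}$ is unbiased for $g(\lambda)$. For independent $N,N'\sim\mathrm{Po}(\cdot\,;\lambda)$ define
$$F(N,N')=\begin{cases}\hat g(N)\,\mathbf 1(|N|\le M),&|N'|\le M/8,\\ f(N),&|N'|>M/8.\end{cases}$$
Then $|F|\le e^{C_1k}\le Cn^{1/4}$.

**Bias.** Suppose first that $|\lambda|\le M/4$. Since $Dk/M\le1/4$, we have $|\hat g(N)|\le e^{C_1k}e^{|N|/4}$. The bias from truncation is therefore at most
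$$e^{C_1k}e^{-3M/4}\,Ee^{|N|}\le\exp\{C_1k-3M/4+(e-1)M/4\}\le e^{-M/4}.$$
If $|\lambda|\le M/16$, the second branch of $F$ has probability at most $e^{-cM}$. Otherwise that branch has bias at most $C/\sqrt M$, by (7).

Suppose next that $|\lambda|>M/4$. The first branch has probability at most $e^{-|\lambda|/8}$, and $2C_1k\le|\lambda|/16$. Together with (7), this gives
$$E\{F-f(\lambda)\}^2\le C/|\lambda|.\tag{8}$$

In all cases, $|EF-f(\lambda)|\le C\sqrt{(1+\zeta)/\log n}$.

**The estimator.** Shuffle the sample and form three disjoint blocks. The first two have independent $\mathrm{Poisson}(\nu)$ sizes and give stratum counts $N_x$ and $N_x'$. The third has size $\lfloor n/4\rfloor$. If the blocks do not fit, return zero. This has probability at most $e^{-cn}$, so we may analyze the procedure on an infinite sequence of observations.

Let $\hat h_\tau(\ell)$ be the average of $F(N_{X_i},N'_{X_i})$ over the third block, clipped to $[-1,1]$. Clipping cannot increase the error.

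Before clipping, the bias is bounded as above. The variance is at most
$$\frac{Cn^{1/2}}n+\sum_xp_x^2\operatorname{var}F(N_x,N_x')\le Cn^{-1/2}\log n.$$
Here we used $p_x\le M/(4\nu)$ when $|\lambda_x|\le M/4$, and (8) otherwise. Chebyshev's inequality at distance $(\log n)^{-1/2}$ completes the proof. ∎

### 7.2 Proof of Theorem 1

Extend the sample to an infinite sequence and compute the profile from its first $N$ terms. This changes $\Phi$ with probability at most $\gamma/4$.

Each $\Phi_\kappa$ is then a sum of independent Bernoulli variables, with mean $m=m_\kappa(H_P)$. Chernoff's bound and the inequality $y\log(y/m)-y+m\ge(\sqrt y-\sqrt m)^2$ give
$$\Pr\big(|\sqrt{\Phi_\kappa}-\sqrt m|>\Gamma_\kappa\big)\le2e^{-\Gamma_\kappa^2}=\frac\gamma2(2D)^{-|\kappa|}.$$
These probabilities sum to at most $\gamma/2$.

Outside these events and the event in (3), the measure $H_P$ satisfies the constraints defining $\widehat\Theta$. By the triangle inequality, every $H$ satisfying those constraints also satisfies (1)–(2). ∎

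### 7.3 Proof of Theorem 2

By enlarging $C$, we may assume that $n$ is large. In particular $t\le n$.

#### 7.3.1 The exchange of strata

Let $H$ satisfy (1)–(2) with $\int w\,dH=\theta$. Replace $H$ by $(1-1/J)H+H_P/J$. This preserves (1)–(2), moves $\int w\,dH$ by at most $2/J$, and ensures that
$$m_\kappa(H)\ge m_\kappa(H_P)/J.\tag{9}$$
Fix $\tau\in\mathcal G$, to be chosen later. Put $s=t-\tau$ and $\rho=s/t\le1-1/J$.

The vectors $\sum_xp_x(1-e^{-\tau p_x})w_x'$ with $w_x'\in W_x$ form a compact convex set with support function $h_\tau$. Constraint (2) extends from $\mathcal L$ to all $\ell\in[-1,1]^{\mathcal T}$ at a cost of $2/J$. By $\ell_1$–$\ell_\infty$ duality, $\int(1-e^{-\tau p})w\,dH$ is within $2e_n+2/J$ of that set. Hence there are $w_x'\in W_x$ for which
$$\bar\theta=\sum_xp_x(1-e^{-\tau p_x})w_x'+\int e^{-\tau p}w\,dH$$
satisfies $|\bar\theta-\theta|\le2e_n+4/J$.

Build a random population in two independent steps.

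1. Delete each stratum $x$ of $P$ independently with probability $e^{-\tau p_x}$. Give each retained stratum mass $p_x$ and characteristics $(v_x,\pi_x,w_x')$.
2. Draw a Poisson process on $(0,1]\times\mathcal U$ with intensity $p^{-1}e^{-\tau p}H(dp,du)$. For each point $(p,u)$, add a stratum with a new name, mass $p$ and characteristics $u$.

The total mass has finite expectation, so it is almost surely finite. When it is positive, normalizing gives a law $Q\in\mathcal M$.

Let $\tilde\theta$ be the vector of type masses before normalizing, so that $E\tilde\theta=\bar\theta$. For a coordinate $j$ and $|b|\le\tau/2$, the Bernoulli and Poisson moment generating functions give
$$\log Ee^{b(\tilde\theta_j-\bar\theta_j)}\le\int\frac{e^{-\tau p}}p\big(e^{|b|p}-1-|b|p\big)\,d(H_P+H)\le b^2\sup_{p>0}pe^{-\tau p/2}\le\frac{b^2}\tau .$$
Take $b=\pm\tau/(2J)$ and recall that $\tau\ge t/J$. Then $|\tilde\theta-\bar\theta|\le13/J$ except with probability
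$$\eta_n=26\exp\{-t/(4J^3)\}.$$
Normalizing at most doubles the distance to $\theta\in\Delta$. Thus, with probability at least $1-\eta_n$, the law $Q$ is defined and $|\theta(Q)-\theta|\le\delta_n$.

#### 7.3.2 The two experiments

In each population, give a stratum with mass $p$ and characteristics $u$ a count vector with law $\mathrm{Po}\{\cdot\,;sp\,q(u)\}$. For the random population we use the unnormalized masses. Given the population and the total count, the observations are independent draws from $P$ or $Q$ respectively.

Under $P$, mark strata as deleted or retained as in step 1, but sample from all of them. Let $\mathcal K$ list the retained strata that have nonzero counts, together with those counts. Let $B$ be the profile of the strata marked as deleted.

In the random population, the corresponding list has the same law as $\mathcal K$, because $w_x'\in W_x$. Let $B'$ be the profile of the added strata. By the marking theorem, $B'$ has independent Poisson coordinates and is independent of the list. By (4),
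$$\lambda_\kappa:=EB_\kappa=\rho^{|\kappa|}m_\kappa(H_P),\qquad\lambda_\kappa':=EB_\kappa'=\rho^{|\kappa|}m_\kappa(H).$$
Since $\sum_\kappa m_\kappa\le t$ and $\rho^K\le1/(8n)$,
$$\sum_{|\kappa|>K}\lambda_\kappa\le\rho/8,\qquad\sum_{|\kappa|>K}\lambda'_\kappa\le\rho/8.\tag{10}$$

Extend $\chi$ to a test $\tilde\chi$ as follows. If there are at least $n_0$ observations, apply $\chi$ to a random subsample of that size. Otherwise return zero. Because $\chi$ is label-free, the rejection probability is the same function of $(\mathcal K,B)$ in the first experiment and of $(\mathcal K,B')$ in the second. We have
$$E\tilde\chi(\mathcal K,B)\ge E_P\chi-\Pr\{\mathrm{Poisson}(s)<n_0\},\qquad E\tilde\chi(\mathcal K,B')\le\mathrm{size}(\chi)+\eta_n.\tag{11}$$

#### 7.3.3 Part (a)

The profile $B$ is neither Poisson nor independent of $\mathcal K$. The next lemma shows that it is nearly both, whatever the stratum sizes.

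**Lemma 2.** *If $\sigma=s/\tau\le1/(4D^2)$, then*
$$d_{TV}\Big\{\mathrm{law}(\mathcal K,B),\ \mathrm{law}(\mathcal K)\otimes\bigotimes_{\kappa\ne0}\mathrm{Poisson}(\lambda_\kappa)\Big\}\le4D\sqrt\sigma .$$

*Proof.* Enumerate the nonzero vectors $\kappa$. Reveal $\mathcal K$ first. Then reveal, for each $\kappa$ in turn, the names of the deleted strata with count vector $\kappa$. Call a stratum *open* if it has not yet been listed.

Consider the step for a given $\kappa$. Conditionally on the earlier steps, $B_\kappa$ is a sum of independent Bernoulli variables over the open strata. A stratum with zero count is always open. So the success probabilities satisfy
$$b_x=\frac{e^{-\tau p_x}\mathrm{Po}(\kappa;sp_xq_x)}{\Pr(x\text{ is open})}\le\frac{e^{-\tau p_x}\mathrm{Po}(\kappa;sp_xq_x)}{e^{-sp_x}}=\sigma^{|\kappa|}\,\mathrm{Po}(\kappa;\tau p_xq_x)\le\sigma^{|\kappa|}.$$

Barbour and Hall (1984) show that a sum of independent Bernoulli variables with means $b_x$ is within $\sum b_x^2/\sum b_x$, in total variation, of the Poisson law with the same mean. Hence the conditional law of $B_\kappa$ is within $\sigma^{|\kappa|}$ of $\mathrm{Poisson}(\Lambda)$, where $\Lambda=\sum_xb_x\mathbf 1(x\text{ is open})$.

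Strata are independent, so $E\Lambda=\lambda_\kappa$ and $\operatorname{var}\Lambda\le\sigma^{|\kappa|}\lambda_\kappa$. If $\lambda_\kappa=0$, this step incurs no error. Otherwise (5) gives
$$E\,d_{TV}\{\mathrm{Poisson}(\Lambda),\mathrm{Poisson}(\lambda_\kappa)\}\le E|\Lambda-\lambda_\kappa|/\sqrt{\lambda_\kappa}\le\sigma^{|\kappa|/2}.$$

Thus $B_\kappa$ can be replaced by a $\mathrm{Poisson}(\lambda_\kappa)$ variable independent of the earlier steps, at a cost of at most $2\sigma^{|\kappa|/2}$. Summing over the steps gives at most $2\sum_{k\ge1}(D\sqrt\sigma)^k\le4D\sqrt\sigma$. ∎

Part (a) is trivial unless $n_0/n$ is small. Let $s$ be the smallest multiple of $t/J$ that is at least $2n_0$. Then $\tau=t-s\in\mathcal G$ and
$$\rho\le\sigma\le C(n_0/n+1/J),$$
so we may assume that $\sigma\le1/(4D^2)$. By (1) and (10),
$$\sum_\kappa\big(\sqrt{\lambda_\kappa}-\sqrt{\lambda_\kappa'}\big)^2\le4\sum_{1\le|\kappa|\le K}\rho^{|\kappa|}\Gamma_\kappa^2+\rho/4\le C\sigma .$$
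Lemma 2 and (5) now show that $(\mathcal K,B)$ and $(\mathcal K,B')$ are within $C\sqrt\sigma$ in total variation. Also $\Pr\{\mathrm{Poisson}(s)<n_0\}\le e^{-s/8}\le e^{-t/(8J)}$. Substituting in (11) proves (a).

#### 7.3.4 Part (b)

Take $\tau=t/J$. Then $s-n_0\ge n/\log n-O(\sqrt n)$, so $\Pr\{\mathrm{Poisson}(s)<n_0\}\to0$. Let $I=O(\log^{2D}n)$ be the number of $\kappa$ with $1\le|\kappa|\le K$.

Let $\mathcal B$ be the set of profiles $b$ that vanish whenever $|\kappa|>K$ or $\lambda_\kappa=0$, and that satisfy
$$\sum_{1\le|\kappa|\le K}(b_\kappa-\lambda_\kappa)^2/\lambda_\kappa\le8I.$$
We read $0/0$ as $0$. Since $\operatorname{var}B_\kappa\le\lambda_\kappa$, Markov's inequality and (10) give $\Pr(B\in\mathcal B)\ge3/4$.

Fix $b\in\mathcal B$. For large $n$ its coordinates are at most $n^2$. Stirling's bound and $\log y\le y-1$ give
$$\Pr(B_\kappa'=b_\kappa)\ge\frac1{en}\exp\{-(b_\kappa-\lambda_\kappa')^2/\lambda_\kappa'\}.$$
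By (1) and (9), for $1\le|\kappa|\le K$,
$$(\lambda_\kappa-\lambda_\kappa')^2/\lambda_\kappa'\le4\Gamma_\kappa^2(1+\sqrt J)^2=O(\log^3n).$$
Using (9) again,
$$\sum_{1\le|\kappa|\le K}(b_\kappa-\lambda_\kappa')^2/\lambda_\kappa'\le16JI+O(I\log^3n).$$
By (10), the remaining coordinates of $B'$ all vanish with probability at least $e^{-1/8}$. Hence
$$\Pr(B'=b)\ge\omega:=\exp\{-C(\log n)^{2D+3}\}\qquad\text{for every }b\in\mathcal B.$$

Since $B'$ is independent of $\mathcal K$,
$$E\tilde\chi(\mathcal K,B')\ge\omega\sum_{b\in\mathcal B}E\tilde\chi(\mathcal K,b)\ge\omega\,E\{\tilde\chi(\mathcal K,B)\mathbf 1(B\in\mathcal B)\}.$$
If $E_P\chi\ge1/2$, then (11) gives $\mathrm{size}(\chi)\ge\omega\{1/4-o(1)\}-\eta_n$, uniformly in $P$ and $\theta$. For large $n$ this exceeds $\exp\{-(\log n)^{2D+4}\}$, which proves (b). ∎

### 7.4 Proof of Corollary 1

Put $b=\delta_n/\epsilon$. By taking $C_*$ large, we may assume that $b\le1$ and $C\sqrt{n_0/n}+\delta_n\le\gamma/2$. For bounded $n$, the claim follows from coverage of $I_0$ alone.

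Take $\theta\in\Theta_n(P)$ with $\alpha(\theta)\ge\epsilon$. By convexity, $\theta_1=(1-b)\theta+b\,\theta(P)$ lies in $\Theta_n(P)$, and $\alpha(\theta_1)\ge\epsilon+\delta_n$.

Any $Q\in\mathcal M$ with $|\theta(Q)-\theta_1|\le\delta_n$ therefore satisfies Assumption 4, and $|\theta(Q)-\theta|\le3b$. The function $\psi$ is $(2/\epsilon)$-Lipschitz on $\{\alpha\ge\epsilon\}$. So the SCATE under $Q$ is within $6b/\epsilon$ of $\psi(\theta)$.

Consider the test that rejects when $I_0$ is farther than $6b/\epsilon$ from $\psi(\theta)$. Its size at $\theta_1$ is at most $\gamma$. By Theorem 2(a), it rejects under $P$ with probability at most $3\gamma/2$.

Apply this to two points whose values of $\psi$ are within $b/\epsilon$ of the infimum and supremum over $\Theta_n(P)\cap\{\alpha\ge\epsilon\}$. Together with Theorem 1, this gives $\widehat I\subseteq I_0+[-7b/\epsilon,7b/\epsilon]$ with probability at least $1-4\gamma$. ∎

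### 7.5 Proof of Proposition 1

The hypothesis gives a sequence $\tau=o(n\log n)$ with $\sum_xp_xe^{-\tau p_x}\to0$.

Suppose that, along a subsequence, some $\theta\in\Theta_n(P_n)$ is at distance greater than a fixed $b>0$ from $\Theta_\infty(P_n)$. Both sets lie in $\Delta$, so we can shift and halve a separating functional. This gives $\ell\in[-1,0]^{\mathcal T}$ with
$$\ell^\top\theta>\max_{\theta'\in\Theta_\infty(P_n)}\ell^\top\theta'+b/2.$$

Under $P_n$, the quantity $h_\tau(\ell)$ equals this maximum up to $o(1)$. Under any $Q$ it is at least $\ell^\top\theta(Q)$, because $\ell\le0$. For any fixed $c>0$, Lemma 1 shows that thresholding $\hat h_\tau(\ell)$, computed from $\lfloor cn\rfloor$ observations, gives a test with size tending to zero and power tending to one. For small $c$ this contradicts Theorem 2(a).

Finally, with $d$ strata we have $P_n\{p_X\le M/(n\log n)\}\le dM/(n\log n)$. ∎

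### 7.6 Proof of Proposition 2

The condition on $n$ implies that $t^j/d^{j-1}\to\infty$ for $1\le j\le k$, and that $t^{k+1}/d^k\to0$.

**Outer inclusion.** Take any sequence of measures $H$ satisfying (1). Put $\tilde H=e^{-tp}H$, and let $y=p\,d$ be the relative stratum size. Dividing (1) by $(t^j/d^{j-1})^{1/2}$ gives
$$\int y^{j-1}q^\kappa\,d\tilde H\to\int q^\kappa\,dG,\qquad 1\le|\kappa|=j\le k.\tag{12}$$
Summing with multinomial coefficients gives $\int y^{j-1}d\tilde H\to1$.

The case $j=1$ shows that $H-\tilde H$ has vanishing mass. Since $\mathcal U$ is compact, every limit point of $\int w\,dH$ lies in $\Theta^{(1)}$.

If $k\ge3$, then $\int(y-1)^2d\tilde H\to0$. Hence $\int(1-y^{j-1})_+\,d\tilde H\to0$, and so $\int|y^{j-1}-1|\,d\tilde H\to0$ for $j\le k$. We may therefore drop the factor $y^{j-1}$ from (12). Every limit point then lies in $\Theta^{(k)}$.

**Inner inclusion.** Suppose $k\ne2$. Given $G'$ as in the definition of $\Theta^{(k)}$, let $H$ have $p=1/d$ and $u\sim G'$. Then $m_\kappa(H)=m_\kappa(H_{P_d})$ for $1\le|\kappa|\le k$. For both measures, the remaining $m_\kappa$ sum to $O(t^{k+1}/d^k)=o(1)$. So (1) holds for large $d$. The integral in (2) and $h_\tau(\ell)$ are both $O(t/d)=o(e_n)$, so (2) holds as well.

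Suppose $k=2$. Let $G'$ match the first moments of $q$ under $G$, and fix $\zeta\in(0,1)$. With probability $1-\zeta$, let $H$ have $p=d^{-3}$ and $u\sim G'$. With probability $\zeta$, let it have $p=1/(\zeta d)$ and $u\sim G$. Expanding the exponentials gives
$$\sum_\kappa|m_\kappa(H)-m_\kappa(H_{P_d})|=O(t^2/d^3+t^3/d^2)=o(1),$$
where the implied constant depends on $\zeta$. So (1) holds for large $d$, and (2) holds as before. The vector $\int w\,dH$ is within $2\zeta$ of $\int w\,dG'$.

These estimates are uniform in $G'$. Letting $\zeta\downarrow0$ completes the proof. ∎
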